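# When a Read Is Not Safe to Repeat: Tight Step Bounds for Strongly Linearizable Durable CAS

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-time durable CAS and LL/SC objects let a crashed process repeat any operation that left no trace. We observe that a strong adversary can then choose the result of a read after seeing a later coin flip, and we ask what it costs to prevent this. Call an implementation *strongly durable* if it is strongly linearizable when each operation is followed through its crashes to its response. We determine the step complexity of deterministic, wait-free, strongly durable Writable-CAS for n processes.

With read, write and CAS instructions, it is Θ(log n). With arbitrary single-word instructions on w-bit words, it is Ω(log n / log w). This is tight when log² n ≤ w ≤ n and there are polynomially many values, objects and operations. With reads and writes alone, no implementation exists. The lower bounds hold for one bit that is written once, and they use one crash.

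Our CAS-based algorithm supports m objects for a fixed set of n processes in O(m + n² log n) words. Each word holds a constant number of values, pointers and unbounded counters. The same bounds hold for writable LL/SC with external contexts.

## 1 Introduction

In the *crash-restart model*, a crash wipes out a process's registers but leaves non-volatile memory intact. *Durable objects* allow the process to finish its interrupted operation after it restarts. Jayanti, Jayanti and Jayanti [15] showed that this is inexpensive. Their Writable-CAS object DuraCAS and their LL/SC objects take O(1) steps per operation and allow processes to join dynamically.

Their design rests on a distinction. An operation that visibly changes the object must be detected after a crash. Every other operation, such as a read or a failed CAS, is *safe to repeat*.

**Repetition and randomness.** Let X be a shared bit, initially 0, and consider this program.

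- Writer: X.Write(1), then flip a fair coin c.
- Reader p: return X.Read().

Suppose that X is atomic. When the coin is flipped, either p has already read 0 or it is bound to return 1. So no scheduler makes p return c with probability above 1/2.

Now let X be a DuraCAS object. The adversary lets p load 0 into a register, runs the writer, and looks at the coin. If c = 0, it lets p return. If c = 1, it crashes p, which repeats its read and returns 1. Thus p returns c with probability 1, although the process that flips the coin never crashes.

The specification in [15] permits this behavior. It shows, however, that a probability bound proved for atomic objects need not hold for their durable replacements. We therefore ask: *how fast can a durable object be if crashes must give the adversary no additional power?*

**Previous work and the state-of-the-art.** Attiya, Ben-Baruch and Hendler [2] introduced recoverable registers and CAS objects. Ben-David, Blelloch, Friedman and Wei [5] showed that any program using reads, writes and CAS can be made persistent with constant slowdown. Like [15], these constructions repeat interrupted reads, so the same attack applies.

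For systems without restarts, Golab, Higham and Woelfel [12] identified *strong linearizability* as the condition under which implemented objects give a strong adversary no advantage. In that setting, a hardware word is already a strongly linearizable Writable-CAS object. So durability and strong linearizability each cost O(1) steps separately. To our knowledge, the cost of having both has not been studied.

**Our contributions.** All results concern deterministic, wait-free implementations.

1. *Reads and writes do not suffice.* They cannot implement a strongly durable bit, even for one reader and one writer (Theorem 4.1).
2. *With CAS, the cost is Θ(log n).* The lower bound allows unbounded words. It applies to the average read, even if the write may take n^(1−ε) steps (Theorem 4.2). Algorithm StrongCAS matches it for a fixed set of processes, using words with a constant number of fields (Theorem 6.1).
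3. *Other single-word instructions help only a little.* On w-bit words, Ω(log n / log w) steps are necessary (Theorem 4.3). A variant of StrongCAS matches this for log² n ≤ w ≤ n, with polynomially many values, objects and operations (Corollary 6.2).
4. *Dynamic joining costs linear time.* With read, write and CAS, and infinitely many possible names, joining and performing a first operation takes at least k steps in the worst case among k participants. This assumes that memory allocation is private (Theorem 4.4).

The lower bounds do not depend on the definition of strong linearizability. Against any faster implementation, an adversary wins the coin game above, played with many readers, with probability 1. In particular, a constant-slowdown simulation as in [5], which replaces each word by a deterministic CAS-based implementation, cannot preserve the guarantees of randomized programs against a strong adversary.

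**Our approach.** Once the write has completed, the result of each pending read must be determined by the contents of memory, and no delayed step may change it. A reader therefore cannot secure its result by saving it privately. Evidence of every finished read must reach the writer, and we bound how fast such evidence can spread.

Our algorithm collects this evidence in one tree shared by all objects. The tree assigns each operation a timestamp that survives crashes. The timestamp ties the operation to one version of its object, and the operation works from that version however often it restarts.

### 1.1 Other Related Work

Known impossibility results for strong linearizability in shared memory concern primitives weaker than CAS [13, 8, 3]. Attiya, Enea and Welch [4] use randomized implementations to reduce the adversary's advantage without eliminating it.

Our lower bounds combine Lemma 3.1 with established techniques: valency arguments [10], Jayanti's round-by-round bound on information flow [14], and the erasure of processes used by Kim and Anderson [17]. The idea of hiding a step among other steps on a bounded word is due to Chan, Giakkoupis and Woelfel [6], building on [7]. Their lower bound for recoverable mutual exclusion uses many independent crashes, and that problem has a constant-RMR solution under system-wide crashes [11]. Our bounds hold under system-wide crashes too.

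The algorithm borrows several ideas:

- combining trees with two CAS attempts per node [1];
- logs that locate an operation at each level of a tree [9, 18];
- version lists stamped by a global clock [19];
- round-robin helping to reuse buffers [16];
- the installers and hitchhikers of [15].

## 2 Model

Asynchronous processes share persistent words. A *step* applies one instruction to one word. We consider three instruction sets:

- **RW:** read and write, on unbounded words.
- **CAS:** read, write and compare-and-swap, on unbounded words.
- **RMW(w):** on w-bit words, every instruction that replaces the contents x by some g(x) and returns x.

An operation begins with an invocation and ends with a response. These events are separate from steps and do not access memory. A process may crash at any time, including between its last step and its response.

On restart, a process knows only its name, its pending operation with arguments, and that operation's serial number k = 1, 2, …. It runs recovery code, which ends with the operation's response. The interface of [15] fits this model: the process calls Recover and Detect, and repeats the operation if it was not detected. We assume that the calling program's own state, including its past coin flips, persists.

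All implementations are deterministic and wait-free. Their *step complexity* is the largest number of steps from an invocation or restart to the response, absent a further crash.

**Definition 2.1.** An implementation is *durable* if the invocations and responses of every run are linearizable. It is *strongly durable* if each finite run α, with or without crashes, can be assigned a linearization L(α) so that L(α) is a prefix of L(β) whenever α is a prefix of β.

A *strong adversary* chooses steps and crashes knowing all past coin flips. As in [12], it gains nothing from strongly durable objects. An adversary for the atomic program can simulate it, scheduling each operation when it enters L and each flip when the simulated process makes it.

We implement two types from [15]. A *Writable-CAS* object supports Read(), Write(v) and CAS(old, v). An *external-context writable LL/SC* object has a value and a sequence number:

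- ECLL() returns both.
- ECVL(s) tests whether the sequence number is s.
- Write(v) stores v and increases the sequence number.
- ECSC(s, v) acts like Write(v) if the sequence number is s, and returns whether it was.

## 3 The coin game and the fate of a read

In the *coin game*, an object X is initially 0. Finitely many readers each call X.Read() once. A writer calls X.Write(1) and then flips a fair coin c. For LL/SC objects, the readers use the value returned by a load-linked.

A durable implementation is *riggable* if, for some fixed reader p, a strong adversary can make p return c with probability 1 while crashing only p, at most once.

Every strongly durable implementation is unriggable. When the coin is flipped, L already contains the Write. Either p's Read precedes the Write in L, or it follows the Write in every extension.

A reader has *finished* if it has taken all its steps, whether or not it has responded. A *position* is a crash-free run in which the Write has responded, no Read has responded, and the coin has not been flipped. The *fate* φ_p(α) of a reader p in position α is the value that p returns if it crashes after α and then runs alone.

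**Lemma 3.1.** *For an unriggable implementation and any position α:*

1. *φ_p(α) depends only on the contents of memory after α.*
2. *If s is the next step of any reader, then φ_p(αs) = φ_p(α).*
3. *If p runs alone after α without crashing, it returns φ_p(α).*
4. *If p finished before the Write was invoked, then φ_p(α) = 0. If p took no step in α, then φ_p(α) = 1.*

*Proof.* Part 1 holds because the crash erases p's local state.

If Part 2 or Part 3 failed, α would have two continuations in which p returns different bits, each with at most one crash. The adversary would run α, observe the coin, and choose between them.

For Part 4, suppose that p finished before the Write was invoked. Its response could have been placed before that invocation, so the response is 0, and Part 3 applies. If p took no step, its invocation could have been placed after the Write's response, so its recovery returns 1. ∎

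Only p runs after the crash. Hence the lemma, and every bound derived from it, also holds when the one crash is system-wide.

## 4 Lower Bounds

### 4.1 Intuitive description

Take a position in which p finished before the Write began, so that its fate is 0. Suppose that the writer learns nothing about p. Remove p's steps one at a time, starting with the last.

Each removal either leaves the final memory unchanged, or can be undone by performing the removed step after the Write. By Lemma 3.1, neither kind of removal changes p's fate. But when all steps are gone, the fate is 1.

So the writer must learn of every finished reader. With CAS, the number of readers known to a process can be held to a threefold increase per round.

An instruction such as fetch-and-add spreads information faster. However, among w + 1 processes about to access one w-bit word, two different subsets leave the same contents. A process that belongs to exactly one of these subsets remains hidden, provided that the other w processes take no more steps.

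### 4.2 The theorems

Each theorem concerns unriggable implementations, and therefore applies to strongly durable ones. The proofs are in Appendix A.1.

**Theorem 4.1.** *There is no unriggable implementation from RW, even for one reader.*

**Theorem 4.2.** *Consider an unriggable implementation from CAS for n readers, in which the Write takes at most t steps. There is a crash-free run in which, for every r, at most t·3^r readers finish within r of their own steps. In particular, the step complexity is Ω(log n).*

**Theorem 4.3.** *Consider an unriggable implementation from RMW(w) for n readers. If Reads take at most r steps and the Write takes at most t steps in crash-free runs, then t·(6w + 3)^r ≥ n. In particular, for w ≥ 2 the step complexity is Ω(log n / log w).*

For dynamic joining, suppose that there are infinitely many possible names. The steps a process takes to join are charged to its first operation. Allocation is *private*: the words allocated to a process are determined by its name, so the allocator is not an additional synchronization primitive.

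**Theorem 4.4.** *Consider an unriggable implementation from CAS with dynamic joining and private allocation. Suppose that operations take at most T(k) steps in crash-free runs with at most k participants. Then T(k) ≥ k for all k ≥ 2.*

## 5 The DurClock Building Block

From now on, the processes are 0, …, n − 1. Fix an arity d with 2 ≤ d ≤ n. For the CAS instruction set, d = 2.

### 5.1 Intuitive description of Algorithm DurClock

The processes are the leaves of a tree. All leaves have depth ⌈log_d n⌉, and each node has at most d children. Each node groups operations into *batches* numbered 1, 2, …. Its word N_u has a field *seq*, the number of its last *sealed* batch.

Process p *posts* its k-th operation, on object O, by writing (k, O) into its leaf word N_p = (seq, obj). This seals batch k of the leaf, which consists of that operation.

The word N_v of an internal node also has two fields, last_u and at_u, for each child u. They record that batch last_u of u became part of batch at_u of v. All counters in the tree start at 0.

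A *cell* is a word holding a pair (idx, val), initially (0, ⊥). Each non-root node u, with n_u leaves in its subtree, has a circular array Log_u of R_u = n·n_u + 1 cells. This log preserves the pairs (last_u, at_u) before they are overwritten. Batch e of u is *logged* if Log_u[e mod R_u].idx ≥ e.

Two kinds of events change the word of an internal node v.

- **join(u, e)**, for a child u, is enabled if N_u.seq = e and N_v.last_u = e − 1. It sets (last_u, at_u) to (e, N_v.seq + 1).
- **seal(v, e)** is enabled if N_v.seq = e − 1, some at_u equals e, and either v is the root or batch e − 1 of v is logged. It sets N_v.seq to e.

The procedure Ensure is called only on an event that is enabled or has already occurred. It guarantees that the event has occurred.

- With arbitrary instructions, Ensure is one step. It performs the event's update if last_u = e − 1 (for a join) or seq = e − 1 (for a seal).
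- With CAS, Ensure makes the following attempt twice. It reads N_v, the children's words and, unless v is the root, the log cell of v's last sealed batch. It applies to a local copy of N_v the joins that it finds enabled, and then the seal if it finds that enabled. If the copy changed, it tries to install the copy by CAS.

The *clock* is N_root.seq. The *stamp* of an operation is the number of the root batch that comes to contain it. A stamp τ is fixed by a join at the root, at a moment when the clock is τ − 1. Any process can call Climb to push a posted operation to the root and learn its stamp.

**Algorithm 1: DurClock.**

```
procedure Save(X, k, v)
 1   x ← X;  if x.idx < k then CAS(X, x, (k, v))

procedure Lift(u, e)
 2   Ensure(join(u, e))
 3   y ← N_parent(u);  Save(Log_u[y.last_u mod R_u], y.last_u, y.at_u)

procedure Climb(q, k)
 4   u ← leaf q;  e ← k
 5   while u ≠ root
 6       Lift(u, e)
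 7       x ← Log_u[e mod R_u];  if x.idx ≠ e then return ⊥
 8       u ← parent(u);  e ← x.val
 9       if u ≠ root and e > 1 then Lift(u, e − 1)
10       Ensure(seal(u, e))
11   return e
```

Climb returns ⊥ when a log entry that it needs has been overwritten. The helping in the next section ensures that the stamp has been saved by then.

## 6 StrongCAS: a strongly durable implementation of Writable CAS

### 6.1 Informal description of Algorithm StrongCAS

Each object O has three words. Its main word is

Z = (ver, ts, val, r_C, r_W, win, link), initially (0, 0, initial value, 1, 1, ⊥, ⊥).

The successive contents of Z are the *versions* of O, numbered by *ver*. Each new version stores a fresh reading of the clock in *ts*. The *anchor* of an operation with stamp τ is the first version of its object with ts ≥ τ.

A Read takes effect at its anchor. So does a CAS that would not change the anchor's value. Every other operation is a *contender*.

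CAS contenders compete in rounds counted by r_C, and Writes compete in rounds counted by r_W. A contender belongs to the round shown in its anchor, so a crash cannot move it to a later round. Contenders place proposals (round, op, val) in the object's other two words, P_C and P_W, which are initially (0, ⊥, ⊥). At most one proposal per round is applied. As with the hitchhikers of [15], the other CAS contenders fail and the other Writes are immediately overwritten.

The handle of process p has three cells: Stamp_p, Anchor_p and Won_p. It also has 2n *records*, Rec_p[0..n−1][1..2], for storing old versions.

**Algorithm 2: StrongCAS.** This is the code for the k-th operation of process p. Recovery calls Apply again with the same arguments.

```
procedure Apply(O, op, k)
12   if N_p.seq < k then { Help(k mod n);  N_p ← (k, O) }
13   Help(p);  τ ← Stamp_p.val
14   Advance(1, "ts ≥ τ")
15   Help(p);  a ← Anchor_p.val
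16   if op = Read() then return a.val
17   if op = CAS(old, v) and (a.val ≠ old or old = v) then return (a.val = old)
18   i ← (C if op = CAS(old, v), W if op = Write(v));  ρ ← a.r_i
19   repeat twice
20       x ← P_i
21       if x.round < ρ and Z.r_i = ρ then CAS(P_i, x, (ρ, (p, k), v))
22   Advance(2, "r_i > ρ")
23   z ← Z;  Report(z);  return (i = W or Won_p.idx = k)

procedure Advance(b, goal)
24   repeat twice
25       z ← Z;  if z satisfies goal then return
26       Report(z);  Archive(z, Rec_p[k mod n][b])
27       c ← N_root.seq;  x ← P_C;  y ← P_W
28       CAS(Z, z, Next(z, c, x, y))

procedure Report(z)
29   if z.win is a pair (q, k') then Save(Won_q, k', true)

procedure Help(q)
30   (k', O') ← N_q;  if k' = 0 then return
31   τ ← Climb(q, k');  if τ ≠ ⊥ then Save(Stamp_q, k', τ)
32   s ← Stamp_q;  if s.idx ≠ k' then return
33   a ← Search(O', s.val);  if a ≠ ⊥ then Save(Anchor_q, k', a)
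```

**Next(z, c, x, y)** is a local computation. It copies z, increments *ver*, and sets ts = c and win = ⊥. It sets *link* to the triple (z.ver, z.ts, address of the record written at Line 26). It then applies two rules in order.

- **(N1)** If x.round = z.r_C, set val = x.val and win = x.op, and increment r_C.
- **(N2)** If y.round = z.r_W, increment r_W. If in addition y.val differs from the current val, set val = y.val and increment r_C.

Thus version j + 1 links to a record, which we call *the record of version j*. The records form a skip list. Let ℓ be the least integer with d^ℓ ≥ 2n². The record of version j has ℓ + 1 words, each tagged with (O, j). One holds a copy of the version. The others hold lists 0, …, ℓ − 1. List i is meant to contain links to the last d versions before j whose numbers are multiples of d^i.

**Archive(z, rec)** writes these words, for j = z.ver. If j = 0, all lists are empty. Otherwise it forms list i as follows.

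1. Read list i from the record named by z.link. If its tag is not (O, j − 1), use the empty list instead.
2. If d^i divides j − 1, append z.link and keep only the last d links.

**Search(O, τ)** proceeds as follows.

1. Read z from Z. If z.ts < τ, return ⊥. Otherwise, if z.link.ts < τ, return z.
2. Set c = z.link. For i = ℓ − 1 down to 0, read list i of c's record. If it contains links with ts ≥ τ, set c to the oldest of them.
3. Return the copy in c's record.

Search returns ⊥ if it reads a word whose tag does not match the link it followed.

**The LL/SC variant.** Rule (N2) now increments r_C whenever it applies a Write. The object's sequence number is n·r_C. ECLL and ECVL answer from their anchor a. ECSC(s, v) is a contender of kind C if s = n·a.r_C, and otherwise returns false.

The following theorem is proved in Appendix A.2.

**Theorem 6.1.** *For a fixed set of n processes, Algorithm StrongCAS and its external-context LL/SC variant have the following properties.*

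1. *The implemented objects are jointly strongly durable, under any number of independent crashes.*
2. *Every operation and every recovery takes O(log_d n) steps.*
3. *For m objects, the space is O(m + n² log_d n) words. Each word has O(d) fields. A field is a value, a name, an address, or a counter that is at most linear in the number of operations.*
4. *For d = 2, only read, write and CAS instructions are needed.*

**Corollary 6.2.** *For both types, the optimal step complexity of a strongly durable implementation from CAS is Θ(log n). From RMW(w) with log² n ≤ w ≤ n, it is Θ(log n / log w), provided that there are n^O(1) values, objects and operations.*

*Proof.* The lower bounds are Theorems 4.2 and 4.3. For the second upper bound, each field has O(log n) bits. We may therefore take d = Θ(w / log n), which is Ω(√w). ∎

## 7 Discussion and Remarks

Repeating an invisible operation preserves the set of possible outcomes of a program, but it lets the adversary choose among those outcomes later than it otherwise could. With CAS, removing this freedom raises the cost of a read from constant to logarithmic. The cost is paid even in runs with no crash.

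StrongCAS is optimal in time, but it uses more space than the O(m + n) of [15], and its words are wider than two fields. Theorem 4.4 shows that its loss of constant-time joining is unavoidable.

Two questions remain open. Can O(log n) steps be achieved with O(m + n) words? And can standard instructions such as fetch-and-add, on words of O(log n) bits, achieve O(log n / log log n) steps?

## A Appendix

### A.1 Proofs of the lower bounds

Throughout, the implementation is unriggable.

**Proof of Theorem 4.1.** Invoke the Read of p and the Write. Call a crash-free run *bivalent* if p returns 0 in one crash-free extension and 1 in another. The initial run is bivalent, since either process may run alone first.

By wait-freedom, some bivalent run α has no bivalent one-step extension. Neither process has finished in α, since otherwise p's result would be determined. Let a and b be the next steps of p and of the writer. Then αa and αb force different results. There are three cases.

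- *The steps access different words.* Then αab and αba end in the same configuration, a contradiction.
- *They access the same word, and a is a write.* Then αa and αba leave the same memory and the same state of p. Running p alone gives a contradiction.
- *They access the same word, and a is a read.* Then αab and αb leave the same memory and the same state of the writer. Running the writer to completion gives two positions with the same memory. By Lemma 3.1(1, 3), p returns the same value when run alone from either, a contradiction. ∎

For the CAS instruction set, call a step *effective* if it is a write, or a CAS that changes its word. A step *depends on* the previous step of its process. Unless it is a write, it also depends on the latest earlier effective step on its word.

A set of steps of a crash-free run is *closed* if it contains every step on which one of its members depends. By induction, a closed set in its original order is again a run, in which every step behaves as before. The *past* of a set of steps is the smallest closed set containing it.

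**Lemma A.1.** *Consider a crash-free run of readers, followed by the Write running alone. Every reader that has finished has a step in the past of the writer's steps.*

*Proof.* Let P be that past, and suppose that a finished reader p has no step in P. Let s₁, …, s_k be the steps outside P, in order. Each set P ∪ {s₁, …, s_j} is closed, so it gives a position α_j. By Lemma 3.1(4), φ_p(α₀) = 1 and φ_p(α_k) = 0.

Compare α_{j−1} with α_j, and let x be the word accessed by s_j. If s_j is not the last effective step on x in α_j, the two positions end with the same memory.

Otherwise, perform s_j at the end of α_{j−1}. It is its process's next step there. If it is a CAS, it finds the same value as in α_j, because no later effective step accesses x. The resulting memory is therefore that of α_j.

In both cases, Lemma 3.1(1, 2) gives φ_p(α_{j−1}) = φ_p(α_j). This holds for every j, a contradiction. ∎

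**Proof of Theorem 4.2.** Schedule the readers in rounds, in which each unfinished reader takes one step. Order each round as follows:

1. the reads, and the CAS steps that would not change memory at the start of the round;
2. the remaining CAS steps;
3. the writes.

In the second group, the first CAS on each word changes it, and all other CAS steps on that word fail.

We claim that the past of a step in round i involves at most 3^i processes. The step's own process and the past of its previous step account for at most 3^(i−1). If the step has no dependency within round i, its other dependency adds at most 3^(i−1). Otherwise it is a failed CAS that depends on a successful CAS of round i. That successful CAS has no dependency within the round, so it adds at most 2·3^(i−1). This proves the claim.

Now stop after r rounds and run the Write alone. Its steps depend directly on at most t steps of readers, so their past involves at most t·3^r readers. Lemma A.1 completes the proof. ∎

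The next two proofs use two simple facts. First, a directed graph with no loops and out-degree at most 1 is 3-colorable, so it has an independent set containing at least a third of its vertices. Second, we may pad a Read with dummy reads so that it takes at least r steps.

**Proof of Theorem 4.3.** We build a crash-free run in r rounds. Initially all readers are *active*. In each round, some active readers are *dropped* and take no step in any later round. Each remaining reader takes exactly one step, which we label *private* or *masked*. We maintain this invariant:

> (R) If an active reader p has taken a private step on a word x, then all later steps on x are private steps of p.

In this situation we say that p *reserves* x. By (R), each word is reserved by at most one active reader.

*One round.* Draw an edge from an active reader q to another active reader p if q is about to access a word reserved by p. Keep an independent set containing at least a third of the active readers, and drop the rest. Then treat each word x that g ≥ 1 of the kept readers are about to access.

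- If g ≤ w, one of them takes its step, which is private. Drop the others.
- If g > w, form ⌊g/(w + 1)⌋ disjoint groups of size w + 1, drop the leftover readers, and treat the groups in turn. Each subset of a group, run in order of names from the current contents of x, leaves one of 2^w values. So two different subsets U and U′ leave the same value. Name them so that some reader p lies in U \ U′. Run U, label p's step masked, and drop every member of the group except p.

Independence preserves (R). In either case, at least g/(2w + 1) of the g readers remain active. Hence at least n/(6w + 3)^r readers are active after r rounds, and all of them have finished.

Suppose that more than t readers are active. Run the Write alone, obtaining a position α_r. The Write accesses at most t words, so some active reader p reserves none of them.

*Removing p.* For 0 ≤ j < r, obtain α_j from α_r by changing each round after round j. If p's step in that round is private, delete it. If it is masked, replace its block U by U′.

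Each α_j is a position. To see this, follow the run in order. By (R) and the choice of p, a word is never accessed in α_j after a deleted step on it. A replaced block starts from the same contents as before and leaves the same contents. The members of its group other than p reach it in the same states as before, since they belong to no earlier replaced group, and they take no later step. So every step outside the replaced blocks behaves as in α_r.

It also follows that the final contents of a word in α_j are its contents in α_r just before the first deleted step on it. If there is no such step, they are its final contents in α_r.

If p's step in round j is masked, then α_{j−1} and α_j end with the same memory. If it is private, then performing it at the end of α_{j−1} produces the memory of α_j. By Lemma 3.1(1, 2), φ_p(α₀) = φ_p(α_r). This contradicts Lemma 3.1(4). Hence n/(6w + 3)^r ≤ t. ∎

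**Proof of Theorem 4.4.** Suppose that T(r + 1) ≤ r for some r ≥ 1. We build a crash-free run in r rounds, with two disjoint sets of readers S and H. Initially S is empty and H is a sufficiently large finite set.

A reader in H *owns* a word if it has an effective step on that word that is not followed by an effective step on it by a member of S. After round i, we maintain:

- |S| ≤ i, and each member of H has taken i steps;
- no step of any process depends on a step of a different process in H;
- each word has at most one owner.

The second property allows us to *erase* any members of H, with all their steps, while preserving the invariant.

In a round starting with |H| = h, at least √h members of H are about to access pairwise different words, or at least √h are about to access the same word. Erase the others.

- *Different words.* Draw an edge from each reader to the owner of its next word, if that owner is another reader. Keep an independent set containing at least a third of the readers, erase the rest, and let each remaining reader take its step.
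- *The same word.* Erase the word's owner, if any. Divide the readers according to whether their next step is a write, and erase the smaller class. If writes remain, perform them all and move the last process to S. Otherwise, order the steps as in the proof of Theorem 4.2. At most one is effective, and its process moves to S.

Both cases preserve the invariant and leave Ω(√h) members of H when h is large. We can therefore arrange that |H| > r after r rounds.

Erase all of H and run the Write alone. There are at most r + 1 participants, so the Write accesses at most r words. Choose p ∈ H that owned none of them.

The run of S ∪ {p} also has at most r + 1 participants, so p has finished in it. If the Write follows this run, its steps have the same dependencies as before. Their past contains no step of p, contradicting Lemma A.1. ∎

### A.2 Proof of correctness of StrongCAS

We write (q, k) for the k-th operation of q. Its stamp or anchor is *saved* if the corresponding cell of q has index at least k. The claims below are proved together by induction on the length of the run. We use three observations.

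**(Two attempts.)** Suppose that a word never repeats a value and is changed only by attempts that read it and later CAS it. If a process makes two consecutive attempts, some successful attempt lies entirely within their span.

Indeed, if both fail, a successful CAS occurs during each. The second of these belongs to an attempt that read the word after the first of them.

**(Saving.)** After Save(X, k, v) completes, X.idx ≥ k.

For this it suffices that, when the call begins, X has already reached every smaller index ever used with it. A failed CAS then implies that X.idx ≥ k. For log cells, this premise follows from Lemma A.2(1). For handle cells, index k is used only after operation k − 1 has responded. Lemmas A.3, A.5 and A.7 show that an operation's stamp, its anchor and its win, if any, are saved before it responds.

**(Helping.)** Between the response of (p, k) and the posting of (p, k + n), process p completes a call of Help(q) for every q. This follows from Line 12.

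**Lemma A.2.**

1. *At a non-root node, batch e is sealed only after batch e − 1 is logged. It joins the parent only after it is sealed, and is logged only after it joins.*
2. *An enabled event stays enabled until it occurs. Every sealed batch contains an operation.*
3. *Ensure is called only on events that are enabled or have occurred, and the event has occurred when the call completes.*
4. *When Lift(u, e) completes, batch e of u is logged.*

*Proof.* For internal nodes, Part 1 follows from the enabling conditions and Line 3. At a leaf, the previous operation's stamp has been saved, so some Climb passed Line 7 for its batch.

For Part 2, N_u.seq cannot pass e before batch e joins, by Part 1. Also, further joins at v preserve the condition that some at_u equals N_v.seq + 1. That condition makes sealed batches nonempty, by induction on the height.

For Part 3, Lift(u, e) is called only after batch e of u is sealed. At Line 9, this is because a join that assigns batch e finds seq = e − 1. By Part 1, the requested join is therefore enabled or has occurred. At Line 10, a child's batch has joined batch e, and batch e − 1 is logged if this is required. So the seal is enabled or has occurred.

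This suffices for the one-step version of Ensure. In the CAS version, N_v is unchanged during a successful attempt, so by Part 2 the attempt performs only enabled events. If the caller's copy is unchanged in an attempt, the requested event has already occurred. Otherwise, by (Two attempts), some successful attempt lies within the call. That attempt performs the event unless it has already occurred.

For Part 4, Line 3 reads last_u ≥ e. If equality holds, the Save logs batch e. Otherwise batch e + 1 has been sealed, and Part 1 applies. ∎

**Lemma A.3.** *Only correct stamps are saved. If Help(q) reads k ≥ 1 at Line 30, then the stamp of (q, k) is saved by the end of Line 31.*

*Proof.* A Climb that returns a number has followed the operation's batches to the root and ensured that they are sealed. So it returns the correct stamp.

Suppose that Climb returns ⊥ at node u and batch e. By Lemma A.2(4), the cell's index is at least e + R_u. Thus batches e + 1, …, e + R_u of u have been sealed, all after (q, k) was posted.

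These batches contain at least n·n_u + 1 different operations, so some process has n + 1 operations in them. An operation responds only after its batch at u is sealed. Hence the first of these operations responded after (q, k) was posted, and the last has itself been posted.

By (Helping), an earlier call of Help(q) ran entirely after (q, k) was posted. By induction, the stamp is already saved. ∎

The fields ts, r_C and r_W never decrease from one version to the next. For ts, this is because an attempt reads the clock after reading Z. So once Z satisfies a goal, it does so forever.

**Lemma A.4.** *When Advance completes, Z satisfies its goal. Over all its restarts, an operation creates at most one version for each b ∈ {1, 2}, and does not rewrite the corresponding record afterwards.*

*Proof.* We show that every successful attempt on Z that starts after the call begins creates a version satisfying the goal. The first claim then follows from (Two attempts), and the second from the test at Line 25.

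For b = 1, the clock is already at least τ when the call begins, which suffices.

For b = 2, note that P_i.round increases at every change of P_i and never exceeds Z.r_i. Also, Z.r_i ≥ ρ from the anchor onwards. We claim that after Lines 19–21, either Z.r_i > ρ or P_i.round ≥ ρ.

This is immediate if a test at Line 21 fails. Otherwise, by (Two attempts), a successful attempt on P_i lies within the loop. It verified its own round against Z.r_i, so that round is at least ρ.

From then on, P_i.round = ρ as long as Z.r_i = ρ. So a successful attempt that reads z.r_i = ρ applies the proposal and increments r_i. ∎

An operation's stamp τ is fixed before the clock reaches τ. Hence, when a version is created, the set of operations anchored at it is determined, and all of them have been posted.

Call an existing version j *retired* if every operation anchored at a version numbered at most j of the same object has its anchor saved. Retirement is permanent, and it implies that all older versions are retired. Version 0 is always retired, since stamps are positive.

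**Lemma A.5.**

1. *The record of version j is overwritten only after j is retired. An overwritten word has a different tag.*
2. *Version j + 2n² is created only after j is retired.*
3. *The lists in the record of a version have their intended contents, except that links to retired versions may be missing.*
4. *Only correct anchors are saved. If Help(q) starts after the anchor of (q, k) exists, then that anchor is saved when the call completes.*

*Proof.* For Part 1, let (p, k) be the operation that created version j + 1. By Lemma A.4, the record is next written after (p, k + n) is posted. By (Helping) and Part 4 for earlier calls, j is then retired. The new tag comes from a fresh read of a main word, so it names another object or a later version.

For Part 2, assume j ≥ 1. By Lemma A.4, the versions j, …, j + 2n² are created by more than n² operations. Some process performs n + 1 of these operations. Its first responds after version j exists, and its last is posted before version j + 2n² is created. Apply (Helping) and Part 4 as before.

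Part 3 follows by induction on the version number. Archive performs the intended update unless it finds a wrong tag. In that case, by Part 1, all the links it loses lead to retired versions.

For Part 4, consider a Search made for (q, k). By Lemma A.3, it uses the correct stamp τ. If the anchor is already saved when Search ends, the subsequent Save has no effect. If Search reads z.ts < τ, then the anchor does not exist at that moment, and Search returns ⊥.

In the remaining case, let a ≤ z.ver be the anchor's version number. No version numbered a or higher is retired before Search ends. If z.ver = a, Search returns z. Otherwise, identify the link c with its version number. We claim that before the iteration for list i,

a ≤ c < a + d^(i+1).

This holds initially by Part 2. The interval [a, c) contains at most d multiples of d^i. By Parts 1 and 3, these are exactly the links with ts ≥ τ in the list that Search reads. If there are any, the oldest is below a + d^i. If there are none, then c < a + d^i already. So the claim is maintained, and finally c = a. By Part 1, Search returns the anchor.

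Finally, suppose that Help(q) starts after the anchor exists. It either performs such a Search for (q, k), or sees a larger serial number at Line 30 or Line 32. In the latter case, (q, k) has responded, and its own call at Line 15 ensured that the anchor was saved. ∎

Thus every execution of an operation, across all its restarts, obtains the same anchor at Line 15.

**Definition A.6 (Linearization).** When a new version replaces z, append the following operations to L, in order. Break ties by process name.

1. If (N1) applies, append the operation x.op, returning true. Then append the other CAS contenders of round z.r_C, returning false.
2. If (N2) applies, append the Write contenders of round z.r_W, with y.op last. If (N2) increments r_C and (N1) did not apply, then also append the CAS contenders of round z.r_C, returning false.
3. Append the non-contenders anchored at the new version, with the responses determined by that version.

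**Lemma A.7.** *L is a prefix-preserving linearization.*

*Proof.* **Prefixes.** Contenders of a round that ends at a version have earlier anchors, and the operations in item 3 are anchored at that version. So the operations appended at a step are determined by the run up to that step. Nothing is ever removed or reordered.

**Real-time order.** A non-contender is appended exactly when its anchor is created. A contender is appended exactly when its round ends. Both moments follow the operation's posting. By Lemma A.4, they precede the completion of Line 14 and Line 22, respectively.

**Legality.** We show by induction that the object's value after L is Z.val. Every change of val increments r_C. So each CAS contender of round z.r_C expects z.val and proposes a different value.

In item 1, the first CAS therefore succeeds, and the others fail. In item 2, the Writes leave y.val. If CAS contenders follow them, then y.val ≠ z.val, so those contenders fail. The operations in item 3 see the new version's value and leave it unchanged.

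**Responses.** Non-contenders return the responses assigned to them, by Lemma A.5. Writes return true.

For a CAS contender (p, k), the cell Won_p can receive index k only if some version has win = (p, k). Suppose that version j does. At Line 23, either p reads version j and reports it, or version j + 1 exists and its creator reported version j at Line 26. So p returns true exactly when L says that it does.

**The LL/SC variant.** The same argument applies, with ECSC contenders in place of CAS contenders. They fail after any Write or successful ECSC, because the sequence number has increased. A round contains at most n Writes, so the increase of n in n·r_C can be divided among them with each share positive. ∎

**Proof of Theorem 6.1.** Property 1 is Lemma A.7. The argument treats all objects together and places no restriction on crashes.

For Property 2, Climb takes O(1) steps per level, and Archive and Search take O(ℓ) = O(log_d n) steps. Apply calls each a constant number of times, and recovery is another call of Apply.

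For Property 3, each object has three words. The nodes and logs occupy O(n²) words per level of the tree. The handles occupy 3n + 2n²(ℓ + 1) words. The counters are at most linear in the number of operations, because batches are nonempty and each operation creates at most two versions.

Property 4 follows from the CAS version of Ensure. ∎
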